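\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\ldml}{\mathsf{G3Ldm}}
\newcommand{\tstitl}{\mathsf{G3Tstit}}
\newcommand{\xstitl}{\mathsf{G3Xstit}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rl}[1]{(\mathsf{#1})}

\begin{document}

\title{Short Completeness Proofs for\\ Labelled Temporal STIT Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Completeness Proofs for Temporal STIT Calculi}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of soundness, cut-free completeness and
cut-admissibility for van Berkel and Lyon's labelled calculi for $\ldm$,
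$\tstit$ and $\xstit$, subject to the corrections below. One saturation
argument and two explicit model constructions replace Hilbert systems,
canonical models, syntactic cut-elimination and an imported model
transformation. The calculus $\tstitl$ is proved complete for two or more
agents and for sequents that lack relational atoms for some agent, which
covers all formulae. Neither restriction can be dropped, but one further rule
removes both. For $\xstitl$ we make two necessary corrections to the treatment
of independence of agents.
\end{abstract}

\section{Introduction}

A system that reasons about what agents can bring about should be able to
justify its answers, by a derivation when a claim holds and by a countermodel
when it fails. A cut-free completeness theorem guarantees that one of the two
exists. This paper gives an elementary proof of that guarantee for three
logics of agency and time.

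STIT logic \cite{BelPerXu01} expresses by $[i]\phi$ that the present choice of
agent $i$ guarantees $\phi$. Its basic system is $\ldm$. Lorini's $\tstit$
\cite{Lor13} adds tense operators and an operator for the coalition of all
agents (see also \cite{CiuLor18}). In Broersen's $\xstit$ \cite{Bro11}, the
choices of groups take effect at the next state. Van Berkel and Lyon
\cite{BerLyo19} introduced labelled calculi $\ldml$, $\tstitl$ and $\xstitl$
for these logics. Their main result is that the calculi are sound and cut-free
complete for temporal relational frames.

Their proof takes three routes. For $\ldml$, they build a temporal canonical
model for a Hilbert system and simulate that system using the cut-elimination
theorem of \cite{Neg05}. For $\xstitl$, they combine Sahlqvist completeness
with cut-elimination for systems of rules \cite{Neg16}. For $\tstitl$, they
extract a model from a failed proof search. In this model the relation of the
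grand coalition is only \emph{contained} in the intersection of the agents'
relations, and they invoke \cite[Lemma~9]{Lor13} to obtain equality. The later
work known to us does not simplify this step: \cite{BerLyo19b} settles for the
inclusion, and the calculi of \cite{BerLyo21,LyoBer19,LyoBer24} have no tense
operators.

We use one saturation lemma for all three calculi. For $\xstit$ nothing more
is needed. For $\ldm$ we attach to each world a future in which there is
nothing to choose. For $\tstit$ we take the product of the model with a set of
`ballots', by which the agents jointly determine the choice of the grand
coalition. These proofs rely on no cited result, and the admissibility of cut
and contraction follows from them. We do not treat the height-preserving forms
of admissibility, which \cite{BerLyo19} quotes from \cite{Neg05,Neg16}.

Our theorems compare with those of \cite{BerLyo19} as follows.
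\begin{itemize}
\item $\ldml$ is complete for all sequents, and not only for formulae
(Theorem~\ref{thm:ldm}).
\item The claim that $\tstitl$ derives every valid sequent is false as printed
(Proposition~\ref{prop:tstit}). It holds if there are at least two agents and,
for some agent $j$, the sequent has no atom $\R_jxy$. With one more rule it
holds without restriction (Theorem~\ref{thm:tstit}).
\item $\xstitl$ is complete for all sequents (Theorem~\ref{thm:xstit}), once a
quantifier order in the frame conditions is corrected and a side condition on
derivations is removed. Both changes are necessary
(Proposition~\ref{prop:xstit}).
\end{itemize}

The saturation argument is the classical one of Hintikka and Sch\"utte. Its
labelled form is due to Negri \cite{Neg09} and is applied to STIT in
\cite{BerLyo19,BerLyo21}. Naming a subformula of a frame condition by a new
atom is also standard \cite{DycNeg15}. The closest predecessors of our product
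are Lorini's lemma and Schwarzentruber's treatment of the atemporal grand
coalition \cite{Sch12}. We recall the idea of letting a sum of integer tags
select a class from that line of work and from Vakarelov's copying method
\cite{Vak92}, and claim no credit for it. These attributions are from memory,
and we have not compared our construction with Lorini's line by line. Our
version is short because \emph{every} world is paired with \emph{every}
ballot. No histories need to be constructed, and each witness is found by
changing a ballot on at most one class.

Section~\ref{sec:ldm} treats $\ldm$ and contains the lemmas common to all
three calculi. Sections~\ref{sec:tstit} and~\ref{sec:xstit} treat $\tstit$ and
$\xstit$, and Section~\ref{sec:concl} concludes.

\section{The Logic $\ldm$}\label{sec:ldm}

\subsection{Relational Semantics for $\ldm$}

Fix a set of agents $Ag=\{1,\dots,n\}$ with $n\geq 1$, and countably many
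propositional variables $p$. We write $\R(w)=\{u\mid \R wu\}$, and
$\R\circ\R'$ relates $w$ to $z$ iff $\R wu$ and $\R'uz$ for some $u$.

\begin{definition}[Languages and Structures]
The formulae over a finite set of \emph{indices} $\alpha$ are given by
\[
\phi ::= p \mid \overline p \mid \phi\wedge\phi \mid \phi\vee\phi \mid
[\alpha]\phi \mid \dia{\alpha}\phi .
\]
The indices of $\ldm$ are $\Box,1,\dots,n$. Those of $\tstit$ are these
together with $Ag$, $\g$ and $\h$. A \emph{structure}
$M=(W,(\R_\alpha)_\alpha,V)$ consists of a non-empty set $W$, a binary relation
on $W$ for each index, and a set $V(p)\subseteq W$ for each $p$. Truth is
defined as usual, with $[\alpha]$ and $\dia{\alpha}$ quantifying universally
and existentially over $\R_\alpha(w)$.
\end{definition}

We call $p$ and $\overline p$ \emph{literals}, and abbreviate $[\Box]$ and
$\dia{\Box}$ by $\Box$ and $\Diamond$. The negation $\overline\phi$ is obtained
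by dualizing all literals and operators of $\phi$.

\begin{definition}[Atemporal Models and $\tstit$-Models
\cite{BerLyo19,Lor13}]\label{def:models}
An \emph{atemporal model} is a structure for $\ldm$ whose relations are
equivalence relations such that:
\begin{description}
\item[(C1)] $\R_i\subseteq\R_\Box$ for each agent $i$;
\item[(C2)] if $u_1,\dots,u_n$ are pairwise $\R_\Box$-related, then
$\bigcap_i\R_i(u_i)\neq\emptyset$.
\end{description}
A \emph{$\tstit$-model} is an atemporal model together with an equivalence
relation $\R_{Ag}$, a transitive and serial relation $\R_\g$, and its converse
$\R_\h$, such that:
\begin{description}
\item[(C3)] $\R_{Ag}=\bigcap_i\R_i$;
\item[(C4)] if $\R_\g wu$ and $\R_\g wz$, then $\R_\g uz$ or $u=z$ or $\R_\g zu$;
\item[(C5)] if $\R_\h wu$ and $\R_\h wz$, then $\R_\h uz$ or $u=z$ or $\R_\h zu$;
\item[(C6)] $\R_\g\circ\R_\Box\subseteq\R_{Ag}\circ\R_\g$;
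\item[(C7)] $\R_\Box\cap\R_\g=\emptyset$.
\end{description}
\end{definition}

The $\R_\Box$-classes are called \emph{moments}. By (C7), time is irreflexive.
The language of $\ldm$ cannot look into the future, so we are free to supply
the simplest one.

\begin{lemma}\label{lem:future}
For every atemporal model $M$ there is a $\tstit$-model $M'$ on
$W\times\mathbb N$ such that $w\mapsto(w,0)$ preserves $\R_\Box$, each $\R_i$,
and the truth value of every $\ldm$-formula.
\end{lemma}

\begin{proof}
Put a copy of $M$ on level $W\times\{0\}$. On the other worlds, let $\R'_\Box$
and each $\R'_i$ be the identity, and make all variables false. Define
$\R'_{Ag}$ by (C3). Let $\R'_\g(w,k)(u,l)$ hold iff $w=u$ and $k<l$, and let
$\R'_\h$ be its converse.

Conditions (C1) and (C2) hold in $M$ and in singleton moments. The relation
$\R'_\g$ is a disjoint union of copies of $(\mathbb N,<)$, which gives
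transitivity, seriality, (C4) and (C5). Every $\R'_\g$-successor is alone in its
moment, so $\R'_\g\circ\R'_\Box=\R'_\g$, and (C6) follows from the reflexivity
of $\R'_{Ag}$. Since $\R'_\Box$ preserves levels, (C7) holds. Finally, level $0$
is closed under $\R'_\Box$ and each $\R'_i$, so $\ldm$-formulae keep their truth
values. \qed
\end{proof}

\subsection{Cut-free Completeness for $\ldm$}

We describe the calculi of \cite{BerLyo19} in a format that serves all three
logics.

\begin{definition}[Sequents and Validity]
Let $L$ be a countably infinite set of labels. A \emph{sequent} is a finite
multiset of \emph{items}, each of which is a labelled formula $x:\phi$ or an
\emph{atom} $\R_\alpha xy$. For $\tstit$ and $\xstit$, the atoms also include
equalities $x=y$ and certain \emph{auxiliary atoms}, introduced with their
meanings below. A structure $M$ and a map $I\colon L\to W$ \emph{falsify} a
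sequent if they make all its atoms true and all its labelled formulae false.
A sequent is \emph{valid} on a class of structures if it cannot be falsified
in any of them.
\end{definition}

Every calculus has the following \emph{logical rules}, for all indices $\alpha$
of its language:
\[
\frac{}{\Gamma,\,w:p,\,w:\overline p}\,\rl{id}\qquad
\frac{\Gamma,\,w:\phi\quad\ \Gamma,\,w:\psi}{\Gamma,\,w:\phi\wedge\psi}\,(\wedge)\qquad
\frac{\Gamma,\,w:\phi,\,w:\psi}{\Gamma,\,w:\phi\vee\psi}\,(\vee)
\]
\[
\frac{\Gamma,\,\R_\alpha wv,\,v:\phi}{\Gamma,\,w:[\alpha]\phi}\,([\alpha])\qquad
\frac{\Gamma,\,\R_\alpha wu,\,w:\dia{\alpha}\phi,\,u:\phi}
     {\Gamma,\,\R_\alpha wu,\,w:\dia{\alpha}\phi}\,(\dia{\alpha})
\]
It also has finitely many schemes of \emph{structural rules}. We write
\[
P\Rightarrow Q_1\mid\dots\mid Q_m
\qquad\text{for}\qquad
\frac{\Gamma,P,Q_1\quad\cdots\quad\Gamma,P,Q_m}{\Gamma,P},
\]
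where $P$ and the $Q_k$ are lists of atoms and labelled literals. If $m=0$ we
write $P\Rightarrow\bot$. In all rules, the letter $v$ denotes an
\emph{eigenvariable}: it differs from the other labels of the rule and does not
occur in the conclusion. The items displayed beside $\Gamma$ in a conclusion
are \emph{principal}. As in \cite{BerLyo19}, we adopt the closure condition, by
which principal atoms that coincide in an instance need occur only once.

\begin{definition}[The Calculus $\ldml$]
The structural rules of $\ldml$ are the following, for
$\alpha\in\{\Box,1,\dots,n\}$ and $i\in Ag$:
\[
\begin{array}{l@{\qquad}l}
\rl{refl_\alpha} & \Rightarrow\R_\alpha ww\\
\rl{eucl_\alpha} & \R_\alpha wu,\R_\alpha wz\Rightarrow\R_\alpha uz\\
\rl{br} & \R_iwu\Rightarrow\R_\Box wu\\
\rl{IOA} & \R_\Box wu_1,\dots,\R_\Box wu_n\Rightarrow\R_1u_1v,\dots,\R_nu_nv
\end{array}
\]
\end{definition}

The calculi for $\tstit$ and $\xstit$ contain the \emph{equality rules}
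\[
\Rightarrow w=w,\qquad\quad w=u,\,w=z\Rightarrow u=z,\qquad\quad
w=u,\,E\Rightarrow E'.
\]
Here $E$ is an atom $\R_\alpha xy$ or a labelled literal, and $E'$ results from
replacing one occurrence of $w$ in $E$ by $u$.\footnote{In \cite{BerLyo19} a
single scheme stands for the substitution rules of \cite{Neg05}. We list the
instances that we use. Further instances are sound, so adding them affects none
of our theorems.}

A structural rule \emph{holds} in a structure if, whenever $P$ is true under an
interpretation of the labels, some $Q_k$ is true for some value of $v$.

\begin{lemma}[Soundness]\label{lem:sound}
If the structural rules of a calculus hold in $M$, then no derivable sequent
can be falsified in $M$.
\end{lemma}

\begin{proof}
Suppose that $I$ falsifies the conclusion of a rule. We claim that, after
changing $I(v)$ if necessary, it falsifies some premise. For $([\alpha])$, send
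$v$ to an $\R_\alpha$-successor of $I(w)$ at which $\phi$ fails. For a
structural rule, use the hypothesis. For $(\wedge)$, $(\vee)$ and
$(\dia{\alpha})$, keep $I$. The conclusion of $\rl{id}$ cannot be falsified.
The lemma follows by induction on derivations. \qed
\end{proof}

\begin{lemma}[Saturation]\label{lem:sat}
Let $\Gamma$ be underivable in a calculus of the above form, which contains the
equality rules if its language has equality. Then there are a set of items
$\Sigma\supseteq\Gamma$, a countable structure $M$ and a surjection
$I\colon L\to W$ such that:
\begin{enumerate}
\item[(a)] for each instance of a structural rule with $P\subseteq\Sigma$, we
have $Q_k\subseteq\Sigma$ for some $k$ and some label in place of $v$;
\item[(b)] a non-auxiliary atom of the language is true under $I$ iff it
belongs to $\Sigma$;
\item[(c)] every labelled formula in $\Sigma$ is false under $I$.
\end{enumerate}
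In particular, every structural rule built from non-auxiliary atoms holds in
$M$.
\end{lemma}

\begin{proof}
A \emph{task} is an instance of a rule with its context and eigenvariable left
open. There are countably many tasks. List them as $t_0,t_1,\dots$ so that each
appears infinitely often. We define underivable sequents $\Gamma_k$, starting
with $\Gamma_0=\Gamma$. If all principal items of $t_k$ occur in $\Gamma_k$,
\emph{perform} $t_k$: apply it backwards with a fresh eigenvariable, and let
$\Gamma_{k+1}$ be an underivable premise. There is one, since $\Gamma_k$ is
underivable. Otherwise put $\Gamma_{k+1}=\Gamma_k$. Let $\Sigma$ be the set of
items that occur in some $\Gamma_k$.

Every task whose principal items lie in $\Sigma$ is performed at some stage.
Indeed, a labelled conjunction, disjunction or box formula is principal in
exactly one task, is the only principal item of that task, and remains until
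the task is performed. No other item is ever removed. This proves (a). It also
shows that $\Sigma$ never contains both $x:p$ and $x:\overline p$.

Let $x\sim y$ mean that $x=y$ belongs to $\Sigma$; in a language without
equality, let $\sim$ be the identity. By (a) for the equality rules, $\sim$ is
an equivalence relation, and membership of atoms $\R_\alpha xy$ and of labelled
literals in $\Sigma$ is invariant under it. We may therefore put $W=L/{\sim}$,
$I(x)=[x]$, and
\[
\R_\alpha[x][y]\iff\R_\alpha xy\in\Sigma,\qquad\quad
[x]\in V(p)\iff x:\overline p\in\Sigma .
\]
This gives (b). We prove (c) by induction on the formula. For literals it
follows from the definition of $V$ and the absence of complementary pairs. If a
disjunction lies in $\Sigma$, so do both disjuncts, and if a conjunction lies
in $\Sigma$, so does one conjunct. If $x:[\alpha]\phi\in\Sigma$, then
$\R_\alpha xy$ and $y:\phi$ lie in $\Sigma$ for some $y$. If
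$x:\dia{\alpha}\phi\in\Sigma$ and $\R_\alpha[x][y]$, then
$\R_\alpha xy\in\Sigma$, and hence $y:\phi\in\Sigma$. In each case the
induction hypothesis makes the formula false.

The last claim follows from (a), (b) and the surjectivity of $I$. \qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:ldm}
An $\ldm$-sequent is derivable in $\ldml$ iff it is valid on $\tstit$-models.
\end{theorem}

\begin{proof}
The structural rules of $\ldml$ hold exactly in the atemporal models. Soundness
thus follows from Lemma~\ref{lem:sound}. An underivable sequent is falsified in
an atemporal model by Lemma~\ref{lem:sat}, and hence in a $\tstit$-model by
Lemma~\ref{lem:future}. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:future} also replaces the temporal canonical model of
\cite[Appendix~A]{BerLyo19}. By Sahlqvist completeness
\cite[Theorem~4.42]{BlaRijVen01}, every set consistent in the Hilbert system
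for $\ldm$ is satisfiable in an atemporal model. By the lemma, it is then
satisfiable in a $\tstit$-model. We make no use of this fact.
\end{remark}

The structural properties need no separate analysis of derivations. The next
lemma applies to $\ldml$ by Theorem~\ref{thm:ldm}.

\begin{lemma}[Structural Properties]\label{lem:struct}
Suppose that a calculus of the above form derives exactly the sequents valid on
some class of structures. Then it derives every sequent
$\Gamma,x:\phi,x:\overline\phi$, its rules are invertible, and weakening,
contraction, substitution of labels and cut are admissible.
\end{lemma}

\begin{proof}
Under any interpretation, exactly one of $x:\phi$ and $x:\overline\phi$ is
false. This gives the first claim. It also gives cut, since whatever falsifies
$\Gamma,\Delta$ falsifies $\Gamma,x:\phi$ or $\Delta,x:\overline\phi$. Whatever
falsifies a premise of one of our rules falsifies its conclusion, which gives
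invertibility. Weakening and contraction clearly preserve validity. So does a
substitution $\sigma\colon L\to L$, because if $I$ falsifies $\Gamma\sigma$,
then $x\mapsto I(\sigma(x))$ falsifies $\Gamma$. \qed
\end{proof}

\section{The Logic $\tstit$}\label{sec:tstit}

\subsection{Weak Models and $\tstit$-Models}

The rules of $\tstitl$ express only one half of (C3), so saturation will yield
a model of the following kind.

\begin{definition}[Weak Models]
A \emph{weak model} is defined like a $\tstit$-model, except that (C3) is
replaced by $\R_{Ag}\subseteq\bigcap_i\R_i$.
\end{definition}

In a weak model, the \emph{cell} $C(w)=\bigcap_i\R_i(w)$ may consist of several
$\R_{Ag}$-classes. To decide between them, we let each agent cast an integer
vote as part of its choice. The sum of the votes determines the class, but a
single agent learns nothing about the sum from its own vote. Condition (C6)
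then requires that worlds of the same moment agree on all earlier votes.

\begin{lemma}\label{lem:ballot}
Let $n\geq2$, let $j\in Ag$, and let $M$ be a countable weak model. There are a
$\tstit$-model $M'$ and a map $s\colon W\to W'$ such that, for all $w,u\in W$:
\begin{enumerate}
\item[(a)] $w$ and $s(w)$ satisfy the same $\tstit$-formulae;
\item[(b)] $\R_\alpha wu$ iff $\R'_\alpha s(w)s(u)$, for every index
$\alpha\neq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each cell $C$, fix a surjection $e_C\colon\Z\to C$. Say that $a\in\Z^n$
\emph{elects} $w$ if $e_{C(w)}(a_1+\dots+a_n)\in\R_{Ag}(w)$. Two facts are
immediate.
\begin{description}
\item[(E1)] In each cell, the worlds elected by a given vector form exactly one
$\R_{Ag}$-class.
\item[(E2)] Any vector can be made to elect any given world by changing a
single coordinate, which may be prescribed in advance.
\end{description}
A \emph{ballot} is a map $f\colon W\to\Z^n$, constant on $\R_{Ag}$-classes, such
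that $f(w)$ elects $w$ for every $w$. Let $B$ be the set of ballots. Applying
(E2) to the zero vector, once for each class, gives a ballot $f^0$ whose values
vanish outside coordinate~$j$. If $f$ is a ballot and $a$ elects $u$, let
$f[u\mapsto a]$ be the ballot with value $a$ on $\R_{Ag}(u)$ that agrees with
$f$ elsewhere.

Write $f\equiv_wg$ if the ballots $f$ and $g$ agree on the past $\R_\h(w)$ of
$w$. Whenever $\R_\Box wu$, we have:
\begin{description}
\item[(P1)] $f\equiv_wg$ iff $f\equiv_ug$;
\item[(P2)] $f[u\mapsto a]\equiv_wf$ for every $a$ that elects $u$.
\end{description}
For (P1), let $f\equiv_wg$ and $\R_\g zu$. By (C6) there is a $z'$ with
$\R_{Ag}zz'$ and $\R_\g z'w$, so $f(z)=f(z')=g(z')=g(z)$. The converse is
symmetric. For (P2), note that $\R_{Ag}(u)\subseteq\R_\Box(w)$, and that
$\R_\Box(w)$ is disjoint from $\R_\h(w)$ by (C7).

Define $M'$ by $W'=W\times B$, $V'(p)=V(p)\times B$, and
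\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\R'_\Box(w,f)(u,g) & \R_\Box wu\text{ and }f\equiv_wg,\\[2pt]
\R'_i(w,f)(u,g) & \R_iwu,\ f\equiv_wg\text{ and }f(w)_i=g(u)_i,\\[2pt]
\R'_{Ag}(w,f)(u,g) & \R_{Ag}wu,\ f\equiv_wg\text{ and }f(w)=g(u),\\[2pt]
\R'_\g(w,f)(u,g) & \R_\g wu\text{ and }f=g,
\end{array}
\]
with $\R'_\h$ the converse of $\R'_\g$. We show that \textbf{(i)} $M'$ is a
$\tstit$-model, and that \textbf{(ii)} $(w,f)$ satisfies the same formulae as
$w$.

\smallskip
\textbf{(i)} By (P1), $\R'_\Box$, the $\R'_i$ and $\R'_{Ag}$ are equivalence
relations. Conditions (C1) and (C7) are inherited from $M$. So are
transitivity, seriality, (C4) and (C5), because $\R'_\g$ is a disjoint union of
copies of $\R_\g$. Three conditions remain.

(C2) Let $(u_1,f_1),\dots,(u_n,f_n)$ be pairwise $\R'_\Box$-related. By (C2) in
$M$, the set $\bigcap_i\R_i(u_i)$ is non-empty, and is therefore a cell. Define
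$a$ by $a_i=f_i(u_i)_i$. By (E1), $a$ elects some $u$ in this cell. Put
$g=f_1[u\mapsto a]$. For every $i$ we have $g(u)_i=f_i(u_i)_i$ and, by (P2),
$g\equiv_{u_i}f_1\equiv_{u_i}f_i$. Hence $\R'_i(u_i,f_i)(u,g)$ for every $i$.

(C3) Clearly $\R'_{Ag}\subseteq\R'_i$ for every $i$. Conversely, suppose that
$\R'_i(w,f)(u,g)$ for every $i$. Then $f\equiv_wg$, the worlds $w$ and $u$ lie
in one cell, and both are elected by the vector $f(w)=g(u)$. By (E1) we get
$\R_{Ag}wu$, and so $\R'_{Ag}(w,f)(u,g)$.

(C6) Suppose that $\R'_\g(w,f)(u,f)$ and $\R'_\Box(u,f)(z,g)$. By (C6) in $M$,
there is a $w'$ with $\R_{Ag}ww'$ and $\R_\g w'z$. The ballots $f$ and $g$ agree
on $\R_\h(u)$, which contains $\{w\}\cup\R_\h(w)$. Thus $f\equiv_wg$ and
$f(w)=g(w)=g(w')$. Hence $\R'_{Ag}(w,f)(w',g)$ and $\R'_\g(w',g)(z,g)$.

\smallskip
\textbf{(ii)} By induction on formulae, it suffices to show that the projection
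$W'\to W$ maps $\R'_\alpha(w,f)$ onto $\R_\alpha(w)$. It maps into this set by
definition. Now let $\R_\alpha wu$. If $\alpha\in\{\Box,Ag,\g,\h\}$, then
$\R'_\alpha(w,f)(u,f)$. Suppose that $\alpha$ is an agent $i$. Since $n\geq2$,
we can use (E2) on a coordinate other than $i$ to obtain a vector $a$ that
elects $u$ and has $a_i=f(w)_i$. Then $\R'_i(w,f)(u,f[u\mapsto a])$ by (P2).

\smallskip
Finally, put $s(w)=(w,f^0)$. Claim (a) follows from (ii). Claim (b) follows from
the definition of $M'$, since $f^0$ is constant on $\R_{Ag}$-classes and
$f^0(w)_i=0$ for all $w$ and all $i\neq j$. \qed
\end{proof}

\subsection{Cut-free Completeness for $\tstit$}

Sequents for $\tstit$ may contain auxiliary atoms $\breve\R_\g xy$. Such an atom
is true iff $\R_\g xy$ is false.

\begin{definition}[The Calculi $\tstitl$ and $\tstitl^+$]
The structural rules of $\tstitl$ are those of $\ldml$, the equality rules,
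$\rl{refl_\alpha}$ and $\rl{eucl_\alpha}$ for $\alpha=Ag$, and the following,
where $i\in Ag$ and $\beta\in\{\g,\h\}$:
\[
\begin{array}{l@{\qquad}l}
\rl{agd} & \R_{Ag}wu\Rightarrow\R_iwu\\
\rl{ser_G} & \Rightarrow\R_\g wv\\
\rl{trans_G} & \R_\g wu,\R_\g uz\Rightarrow\R_\g wz\\
\rl{conv_G} & \R_\g wu\Rightarrow\R_\h uw\\
\rl{conv_H} & \R_\h wu\Rightarrow\R_\g uw\\
\rl{conn_\beta} & \R_\beta wu,\R_\beta wz\Rightarrow
   \R_\beta uz\mid u=z\mid\R_\beta zu\\
\rl{ncuh} & \R_\g wu,\R_\Box uz\Rightarrow\R_{Ag}wv,\R_\g vz\\
\rl{irr_G} & \R_\Box wu\Rightarrow\breve\R_\g wu\\
\rl{comp_{G1}} & \R_\g wu,\breve\R_\g wu\Rightarrow\bot\\
\rl{comp_{G2}} & \Rightarrow\R_\g wu\mid\breve\R_\g wu
\end{array}
\]
The calculus $\tstitl^+$ has the further rule
$\R_1wu,\dots,\R_nwu\Rightarrow\R_{Ag}wu$.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{thm:tstit}
Let $\Gamma$ be a $\tstit$-sequent.
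\begin{enumerate}
\item $\Gamma$ is derivable in $\tstitl$ iff it is valid on weak models. In
particular, every derivable sequent is valid on $\tstit$-models.
\item Suppose that $n\geq2$ and that, for some agent $j$, no atom of the form
$\R_jxy$ occurs in $\Gamma$ (for instance, $\Gamma$ is $x:\phi$). Then $\Gamma$
is derivable in $\tstitl$ iff it is valid on $\tstit$-models.
\item $\Gamma$ is derivable in $\tstitl^+$ iff it is valid on $\tstit$-models.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Each structural rule holds in weak models, so Lemma~\ref{lem:sound} gives
soundness. If $\Gamma$ is underivable, take $\Sigma$, $M$ and $I$ from
Lemma~\ref{lem:sat}. The rules without auxiliary atoms give all the conditions
on a weak model except (C7). By $\rl{comp_{G1}}$, every atom $\breve\R_\g xy$ in
$\Sigma$ is true. Hence $\rl{irr_G}$ gives (C7), and $M$ and $I$ falsify
$\Gamma$.

(2) Soundness is part of (1). If $\Gamma$ is underivable, apply
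Lemma~\ref{lem:ballot} to the countable weak model just obtained. Under
$x\mapsto s(I(x))$, the labelled formulae of $\Gamma$ remain false by (a). Its
equalities remain true, and so do its other atoms, including those for
$\breve\R_\g$, by (b). Thus $\Gamma$ is falsified in a $\tstit$-model.

(3) The further rule holds in a weak model iff (C3) does. So the proof of (1)
applies with $\tstit$-models in place of weak models. \qed
\end{proof}

By (1) and (3), both calculi have the properties of Lemma~\ref{lem:struct}, for
all sequents and all $n\geq1$. In particular, they admit cut and contraction.

\begin{proposition}\label{prop:tstit}
Neither hypothesis of Theorem~\ref{thm:tstit}(2) can be dropped.
\end{proposition}

\begin{proof}
Take two worlds $a$ and $b$, with $\R_\Box$ and all $\R_i$ universal and with
$p$ true only at $a$. Extend this model as in Lemma~\ref{lem:future}, but let
$\R_{Ag}$ be the identity. The result is a weak model, since the proof of (C6)
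used only the reflexivity of $\R_{Ag}$. With $I(x)=(a,0)$ and $I(y)=(b,0)$, it
falsifies
\[
\R_1xy,\ \dots,\ \R_nxy,\ x:\dia{Ag}\overline p,\ y:p
\qquad\text{and}\qquad
x:\dia{Ag}\overline p\vee[1]p .
\]
So neither sequent is derivable in $\tstitl$. By (C3), the first is valid on
$\tstit$-models for every $n$, and the second is valid for $n=1$. \qed
\end{proof}

The first sequent locates the gap in the unrestricted claim of \cite{BerLyo19}:
a transformation that preserves formulae need not preserve the atoms of a
sequent.

\section{The Logic $\xstit$}\label{sec:xstit}

\subsection{Relational Semantics for $\xstit$}

The indices of $\xstit$ are $\Box$, $X$ and the groups $A\subseteq Ag$. The
operators for a group $A$ are written $[A]^x$ and $\dia{A}^x$.

\begin{definition}[$\xstit$-Models]\label{def:xmodels}
An \emph{$\xstit$-model} is a structure for these indices such that:
\begin{description}
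\item[(D1)] $\R_\Box$ is an equivalence relation;
\item[(D2)] every world has exactly one $\R_X$-successor;
\item[(D3)] (i) $\R_\emptyset=\R_\Box\circ\R_X$;\quad
(ii) $\R_{Ag}=\R_X\circ\R_\Box$;\quad
(iii) $\R_A\subseteq\R_B$ if $B\subseteq A$;\\
(iv) if $A\cap B=\emptyset$, $\R_\Box wu_1$ and $\R_\Box wu_2$, then there is a
$v\in\R_\Box(w)$ such that, for all $z_1$ and $z_2$, $\R_Avz_1$ implies
$\R_Au_1z_1$, and $\R_Bvz_2$ implies $\R_Bu_2z_2$.
\end{description}
\end{definition}

In \cite{BerLyo19}, the quantifiers over $z_1$ and $z_2$ are printed before the
quantifier over $v$. Our first correction is to use the order above, which is
the one that the rules of that paper express.

\subsection{Cut-free Completeness for $\xstit$}

Condition (D3)(iv) is captured in \cite{BerLyo19} by a system of rules. Read
upwards, its lower rule introduces $v$, and its two upper rules may then be
applied to that $v$. We record this permission by an auxiliary atom $\Sm_Axy$,
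which is true iff $\R_A(I(x))\subseteq\R_A(I(y))$.

\begin{definition}[The Calculus $\xstitl$]
The structural rules of $\xstitl$ are the equality rules, $\rl{refl_\Box}$,
$\rl{eucl_\Box}$, and the following:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\rl{ser_X} & \Rightarrow\R_Xwv\\
\rl{det_X} & \R_Xwu,\R_Xwz\Rightarrow u=z\\
\rl{Eff\emptyset} & \R_\Box wz,\R_Xzu\Rightarrow\R_\emptyset wu\\
\rl{\emptyset Eff} & \R_\emptyset wu\Rightarrow\R_\Box wv,\R_Xvu\\
\rl{EffAg} & \R_Xwz,\R_\Box zu\Rightarrow\R_{Ag}wu\\
\rl{AgEff} & \R_{Ag}wu\Rightarrow\R_Xwv,\R_\Box vu\\
\rl{C\text{-}Mon} & \R_Awu\Rightarrow\R_Bwu & (B\subseteq A)\\
\rl{IOA\text{-}E} & \R_\Box wu_1,\R_\Box wu_2\Rightarrow
   \R_\Box wv,\Sm_Avu_1,\Sm_Bvu_2 & (A\cap B=\emptyset)\\
\rl{IOA\text{-}U} & \Sm_Awu,\R_Awz\Rightarrow\R_Auz
\end{array}
\]
\end{definition}

In a derivation of a sequent without $\Sm$-atoms, the $\Sm$-atoms at a node
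merely list the applications of $\rl{IOA\text{-}E}$ below it. Their labels also
occur in $\R_\Box$-atoms at that node, so they do not affect eigenvariable
conditions. Erasing them therefore gives exactly the derivations in which the
upper rules of the system are used, any number of times, above the matching
lower rule. In \cite{BerLyo19} it is further demanded that a use of one upper
rule be accompanied by a use of the other in a separate branch. Our second
correction is to omit this demand.

\begin{theorem}[Soundness and Completeness]\label{thm:xstit}
With models and rules as defined above, an $\xstit$-sequent is derivable in
$\xstitl$ iff it is valid on $\xstit$-models.
\end{theorem}

\begin{proof}
Each structural rule holds in $\xstit$-models, so Lemma~\ref{lem:sound} gives
soundness. If $\Gamma$ is underivable, take $\Sigma$, $M$ and $I$ from
Lemma~\ref{lem:sat}. The rules without auxiliary atoms give (D1), (D2) and
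(D3)(i)--(iii). By $\rl{IOA\text{-}U}$, every atom $\Sm_Axy$ in $\Sigma$ is
true. Hence $\rl{IOA\text{-}E}$ gives (D3)(iv), and $M$ and $I$ falsify
$\Gamma$. \qed
\end{proof}

Lemma~\ref{lem:struct} now gives the structural properties of $\xstitl$. It
remains to justify the two corrections.

\begin{proposition}\label{prop:xstit}
Let $n\geq2$. With the printed quantifier order in (D3)(iv), soundness fails.
With the corrected order and the demand for a separate branch, completeness
fails.
\end{proposition}

\begin{proof}
Let $W=\{0,1,2\}\times\{0,1\}$. The three worlds $(k,0)$ form one moment, and
each $(k,1)$ forms a moment by itself. Let $\R_X$ send $(k,l)$ to $(k,1)$. Put
$\R_\emptyset=\R_\Box\circ\R_X$ and $\R_A=\R_X$ for $A\neq\emptyset$, and let
$V(p)=\{(0,1)\}$. Conditions (D1), (D2) and (D3)(i)--(iii) hold. So does the
printed form of (iv). In a singleton moment take $v=w$. In the large moment,
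given $z_1$ and $z_2$, take a $v$ whose $\R_X$-successor differs from both; for
the empty group the required implication is automatic.

The formula $\theta=\Diamond[\{1\}]^xp\wedge\Diamond[\{2\}]^x\overline p$ is true
at $(0,0)$, whereas $\Diamond([\{1\}]^xp\wedge[\{2\}]^x\overline p)$ is false
there. This refutes an instance of the independence axiom. That instance is
derivable by applying $\rl{IOA\text{-}E}$ and then one upper rule in each
premise of $(\wedge)$, as in \cite[Appendix~B]{BerLyo19}. This proves the first
claim.

Next, $x:\overline\theta$ is valid on $\xstit$-models. Otherwise (D3)(iv) would
give a world $v$ satisfying both $[\{1\}]^xp$ and $[\{2\}]^x\overline p$,
although
$\emptyset\neq\R_{Ag}(v)\subseteq\R_{\{1\}}(v)\cap\R_{\{2\}}(v)$. Now
$\overline\theta$ contains no conjunction, and $(\wedge)$ is the only branching
rule. A derivation of $x:\overline\theta$ thus has a single branch, and under
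the demand it uses no upper rule. Once the $\Sm$-atoms are erased, all remaining
structural rules hold in the structure above (for $\rl{IOA\text{-}E}$, take
$v=w$). This contradicts Lemma~\ref{lem:sound}. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We obtained the soundness and cut-free completeness theorems of
\cite{BerLyo19}, corrected where they fail as printed, from one saturation lemma
and two explicit constructions. The admissibility of cut and contraction
followed from these theorems. The main difficulty, turning the inclusion
$\R_{Ag}\subseteq\bigcap_i\R_i$ into an equality when there are at least two
agents, was resolved by the product of Lemma~\ref{lem:ballot}.

Our argument chooses underivable premises, so it yields neither a decision
procedure nor a bound on the size of cut-free derivations.
Theorem~\ref{thm:tstit} does show that, for two or more agents, weak models and
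$\tstit$-models validate the same formulae. Work on terminating proof search for
$\tstit$ may therefore confine itself to weak countermodels.

\end{document}
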